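\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\B}{B_\star}
\newcommand{\T}{T_\star}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\optV}{V^\star}
\newcommand{\sinit}{s_{\mathrm{init}}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\hatc}{\widehat{c}}
\newcommand{\hatP}{\widehat{P}}
\newcommand{\otil}{\widetilde{O}}

\title{A Short Proof of the Optimal Dynamic Regret Bound\\
for Non-Stationary Stochastic Shortest Path}
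\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{chen2022} proved that in a non-stationary stochastic shortest path problem with known variation budgets $\Delta_c$ (costs) and $\Delta_P$ (transitions), a learner can attain the minimax dynamic regret $\otil((\B SA\T(\Delta_c+\B^2\Delta_P))^{1/3}K^{2/3})$.
Here $K$ is the number of episodes, $SA$ is the number of state-action pairs, and $\B$ and $\T$ bound the cost and the hitting time of the optimal policies.
We give a short, self-contained proof of this result, under the same assumptions and with lower-order terms that are no larger.
The main idea is to restart on a clock that counts steps as well as episodes.
The clock bounds the total drift along every trajectory, and a constant penalty per step pays for the extra restarts that long trajectories cause.
This makes non-stationarity tests, the finite-horizon reduction and the second-phase algorithm unnecessary.
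With the inverse-count bonus of \citet{lee2025}, the rest of the analysis reduces to a one-step inequality for a quadratic potential.
\end{abstract}

\section{Introduction}

In the stochastic shortest path (SSP) model, a learner repeatedly tries to reach a goal state at small total cost.
When costs and transitions change between episodes, the natural measure of performance is dynamic regret, which compares each episode with the best policy for that episode.
\citet{chen2022} determined the minimax rate for this measure.
Their main theorem (Theorem~5 there) gives a learner that knows the amounts of change $\Delta_c,\Delta_P$ and achieves, with high probability and up to lower-order terms,
\begin{equation}\label{eq:rate}
R_K=\otil\Big(\big(\B SA\T(\Delta_c+\B^2\Delta_P)\big)^{1/3}K^{2/3}\Big).
\end{equation}
Their Theorem~1 is a matching lower bound.

The hard part of \eqref{eq:rate} is the factor $\T$, the hitting time of the \emph{optimal} policy from the initial state.
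Stale data causes an error at each step of the \emph{learner}, whose episodes may be much longer.
Chen and Luo reduce SSP to a finite-horizon problem and first analyze an algorithm with a weaker bound.
They then design a second algorithm with three non-stationarity tests and randomized resets, and run the two in separate phases of each episode.
The proof uses about thirty lemmas, and we know of no other proof of \eqref{eq:rate}.

We prove the same guarantee by analyzing a simpler algorithm.
\begin{itemize}
\item Section~\ref{sec:clock} gives a restart schedule under which the accumulated drift is bounded deterministically, whatever the learner does.
\item Section~\ref{sec:alg} combines this schedule with value iteration on the SSP itself and obtains \eqref{eq:rate}, with all lower-order terms written out (Theorem~\ref{thm:main}).
The complete proof is in the appendix.
It has five elementary lemmas and takes as given only the Bellman equations and Ville's inequality.
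\end{itemize}
We do not revisit the lower bound of Chen and Luo or their sub-optimal bound for unknown budgets.

\paragraph{Techniques}
Like \citet{chen2022}, we keep separate windows for costs and transitions, and we add a penalty to every step.
The penalty has a different job here.
In their proof it cancels the drift along the learner's trajectory.
That works only while the drift is small, so tests are needed to detect when it is not.
In our proof the clock already controls the drift, and the penalty cancels the cost of restarting.
Restarts occur at a known rate, so there is nothing to test.
This change is the main new idea.

The remaining tools have earlier sources.
Bonuses proportional to $1/n$, and the use of quadratic corrections of value functions to absorb the variance terms that such bonuses leave over, come from the quasi-optimism analysis of \citet{lee2025} for stationary finite-horizon problems.
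Splitting an estimate $V$ into $\optV+(V-\optV)$ goes back to \citet{azar2017}, and bounding variances by telescoping squares appears in \citet{zhang2021,tarbouriech2021,chen2021}.
We collect these steps in one potential, so that no variance sum needs a bound of its own.
To keep values bounded we lower all costs by a common amount, as in the sub-optimal algorithm of Chen and Luo, who adapted confidence widening \citep{cheung2020,wei2021}.
Comparing with the optimal value plus a truncated multiple of the hitting time is also their idea.

\paragraph{Related Work}
Regret in stationary SSP was studied by \citet{tarbouriech2020} and \citet{rosenberg2020}, who perturb costs to control episode lengths.
Minimax bounds are given by \citet{cohen2021,tarbouriech2021,chen2021} and, for posterior sampling, by \citet{xu2026}.
Like \citet{tarbouriech2021}, we plan directly in the SSP and replan when a count doubles \citep{jaksch2010}.

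Scheduled restarts are classical in non-stationary bandits \citep{besbes2014} and MDPs \citep{jaksch2010,ortner2019,mao2021}.
For restarts triggered by detection, see \citet{wei2021} and \citet{gerogiannis2026}.
In those models the learner has no influence on the number of steps, so the difficulty above does not arise.

\section{Preliminaries}\label{sec:pre}

We use the model of \citet{chen2022}.
There are a set $\calS$ of $S$ states, a set $\calA$ of $A$ actions, an initial state $\sinit\in\calS$, and a goal $g\notin\calS$.
Episode $k\in\{1,\ldots,K\}$ has mean costs $c_k(s,a)\in[0,1]$ and transition distributions $P_{k,s,a}$ on $\calS_+=\calS\cup\{g\}$.
These are fixed in advance and hidden from the learner.
Each episode starts at $\sinit$ and lasts until $g$ is reached.

We number the steps $t=1,2,\ldots$ across episodes.
Step $t$ belongs to episode $k(t)$, and $t_k$ is the first step of episode $k$.
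At step $t$ the learner is in state $s_t$ and plays $a_t$.
It then observes a cost $\ell_t\in[0,1]$ with conditional mean $c_{k(t)}(s_t,a_t)$ and a next state $s'_t\sim P_{k(t),s_t,a_t}$.
We write $\E_t$ for expectation given the history up to and including $a_t$.

\paragraph{Learning Objective}
Let $\pi^\star_k$ be an optimal policy for episode $k$.
Let $\optV_k(s)$ and $T^\star_k(s)$ be its expected cost and expected number of steps from $s$ to $g$; both vanish at $g$.
The dynamic regret is
\[
R_K=\sum_t\ell_t-\sum_{k=1}^K\optV_k(\sinit),
\]
with $R_K=\infty$ if some episode never ends.
The parameters of the problem are
\begin{gather*}
\B=\max_{k,s}\optV_k(s),\qquad \T=\max_kT^\star_k(\sinit),\qquad \Tmax=\max_{k,s}T^\star_k(s)<\infty,\\
\Delta_c=\sum_{k<K}\|c_{k+1}-c_k\|_\infty,\qquad
\Delta_P=\sum_{k<K}\max_{s,a}\|P_{k+1,s,a}-P_{k,s,a}\|_1 .
\end{gather*}
As in Chen and Luo's theorem, these five numbers and $K$ are known, and $\B\ge1$.
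Note that $\B\le\Tmax$.

\paragraph{Other Notations}
Put $B=5\B$ and $\Delta=\Delta_c+\B^2\Delta_P$, so that $\Delta\le3\B^2K$.
The notation $\otil$ suppresses logarithmic factors.
We write $Pf$ for the mean of a function $f$ under a distribution $P$.
The Bellman equations (see, e.g., \citealp{bertsekas2013}) say that
\begin{equation}\label{eq:bellman}
\optV_k(s)\le c_k(s,a)+P_{k,s,a}\optV_k\qquad\text{for all }(s,a),
\end{equation}
and that for $a=\pi^\star_k(s)$ equality holds and $T^\star_k(s)=1+P_{k,s,a}T^\star_k$.

\section{Basic Framework: Restarting on a Clock}\label{sec:clock}

The clock advances by $1$ at each step and by a further $\T$ when an episode begins:
\[
\tau_t=t+\T\,k(t).
\]
Fix $W>0$.
A \emph{cost window} is a maximal run of steps on which $\lceil\tau_t/W\rceil$ is constant.
A \emph{transition window} is a maximal run on which $\lceil\tau_t/(\B W)\rceil$ is constant.
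A window may end in the middle of an episode.

The estimates at step $t$ use only the current windows.
Count the visits to $(s,a)$ before step $t$ in the current cost window, and let $m_t(s,a)\in\{1,2,4,\ldots\}$ be the largest power of two not exceeding this count.
Let $\hatc_t(s,a)$ be the average cost of the first $m_t(s,a)$ of these visits.
In the same way, define $n_t(s,a)$ and the empirical next-state distribution $\hatP_{t,s,a}$ from the current transition window.
If there is no visit in the relevant window, set $m_t(s,a)=1$ and $\hatc_t(s,a)=0$, or $n_t(s,a)=1$ and $\hatP_{t,s,a}(g)=1$, respectively.
An \emph{epoch} is a maximal run of steps on which $(m_t,\hatc_t,n_t,\hatP_t)$ is constant.

To measure how stale the estimates are, let $i$ and $i'$ be the first steps of the cost window and the transition window that contain $t$.
The \emph{drift} at step $t$ is $d_t=2\Delta_{c,t}+4B\Delta_{P,t}$, where
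\[
\Delta_{c,t}=\sum_{k=k(i)}^{k(t)-1}\|c_{k+1}-c_k\|_\infty,\qquad
\Delta_{P,t}=\sum_{k=k(i')}^{k(t)-1}\max_{s,a}\|P_{k+1,s,a}-P_{k,s,a}\|_1 .
\]

\begin{lemma}\label{lem:clock}
Consider the first $M$ steps of any trajectory, and let $L=\B+\tau_M/W$. Then
\begin{enumerate}
\item[(a)] $\sum_{t\le M}d_t+\T\sum_{k\le k(M)}d_{t_k}\le20W\Delta$;
\item[(b)] $\sum_{t\le M}\big(\frac1{m_t(s_t,a_t)}+\frac B{n_t(s_t,a_t)}\big)\le6SAL\log_2(4M)$;
\item[(c)] these steps meet at most $2SAL\log_2(4M)$ epochs.
\end{enumerate}
\end{lemma}

The proof is a counting argument (Appendix~\ref{app:clock}).
The bound in (a) does not depend on $M$.
A long trajectory hurts only through (b) and (c), which grow linearly in $M$ up to a logarithm.
A constant penalty per step can offset such terms.

\section{A Minimax Optimal Algorithm without Tests}\label{sec:alg}

The algorithm takes a failure probability $\delta\in(0,1)$, a relative accuracy $\lambda$, and a penalty $\eta$, where
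\begin{equation}\label{eq:range}
0<\lambda\le\frac1{25S+B},\qquad 0<\eta\le\frac{\B}{\Tmax}.
\end{equation}
From these it sets
\begin{equation}\label{eq:param}
N=\Big\lceil\frac{SAKB\T}{\lambda\eta\delta}\Big\rceil,\qquad
\iota=6\ln N,\qquad
W=\frac{350\,SA\iota^2}{\lambda\eta}.
\end{equation}
At step $t$, for a function $V$ on $\calS_+$ and a shift $x\ge0$, define
\begin{align*}
b_t(s,a)&=\frac\iota\lambda\Big(\frac1{m_t(s,a)}+\frac B{n_t(s,a)}\Big),\\
Q^{V}_{t,x}(s,a)&=\hatc_t(s,a)+\hatP_{t,s,a}V-b_t(s,a)+2\eta-x .
\end{align*}
Let $\calT_{t,x}V(s)$ be $\max\{0,\min_aQ^V_{t,x}(s,a)\}$ rounded down to the grid $\calG=\{0,\eta,2\eta,\ldots\}$, and let $\calT_{t,x}V(g)=0$.
Algorithm~\ref{alg:main} iterates this monotone operator from $0$.
Whenever an iterate exceeds $B$, it raises $x$ and starts again.

\begin{algorithm}[ht]
\caption{Clocked Value Iteration}\label{alg:main}
\textbf{Parameters:} $\lambda,\eta,\delta$, with $\iota$ and $W$ given by \eqref{eq:param}.\;
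\For{$t=1,2,\ldots$ \textnormal{until episode $K$ ends}}{
  \If{\textnormal{step $t$ begins an epoch}}{
    $x\leftarrow0$, $V\leftarrow0$.\;
    \While{$V\ne\calT_{t,x}V$}{
      $V\leftarrow\calT_{t,x}V$.\;
      \lIf{$\max_sV(s)>B$}{$x\leftarrow x+\eta$, $V\leftarrow0$.}
    }
  }
  Play an action $a_t$ minimizing $Q^V_{t,x}(s_t,\cdot)$, and observe $\ell_t$ and $s'_t$.\;
}
\end{algorithm}

The inner loop always stops, after $O(SB/\eta^2)$ iterations.
Indeed, for fixed $x$ the iterates increase on the grid, so within $SB/\eta+1$ iterations they stabilize or exceed $B$; and $\calT_{t,x}0=0$ once $x\ge1+2\eta$.
We first state the guarantee for general parameters.
Proofs for this section are in Appendix~\ref{app:alg}.

\begin{theorem}\label{thm:general}
Under \eqref{eq:range}, with probability at least $1-\delta$, Algorithm~\ref{alg:main} completes all $K$ episodes and
\[
R_K\le20\lambda\B K+17\eta\T K+225W(\Delta+\eta\B).
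\]
\end{theorem}

The product of $\lambda\B K$, $\eta\T K$ and $W\Delta$ is $\otil(\B SA\T\Delta K^2)$.
Making the three equal gives \eqref{eq:rate}.

\begin{theorem}\label{thm:main}
Let $\epsilon=(\B SA\T\Delta/K)^{1/3}+\B\sqrt{SA/K}$, and choose
\[
\frac1\lambda=\frac{\B}\epsilon+25S+B,\qquad \frac1\eta=\frac{\T}\epsilon+\frac{\Tmax}{\B}.
\]
With probability at least $1-\delta$, the regret of Algorithm~\ref{alg:main} is
\[
R_K=\otil\Big(\big(\B SA\T(\Delta_c+\B^2\Delta_P)\big)^{1/3}K^{2/3}+\B\sqrt{SAK}+\Gamma\Big),
\]
where
\[
\Gamma=SA\Big(S+\B+\frac{\Tmax}{\T}\Big)\Big(\B+\Lambda+\frac{\Tmax\Delta}{\B}\Big),\qquad
\Lambda=\frac{(\T\Delta)^{2/3}K^{1/3}}{(\B SA)^{1/3}} .
\]
\end{theorem}

This is the full guarantee of \citet[Theorem~5]{chen2022}.
The terms treated as lower order in their proof (Appendix~E there) include $\B\sqrt{SAK}$ and
$\B^{2.5}S^2A\Tmax\big(1+\Lambda+\Tmax(\Delta_c+\B\Delta_P)\big)$.
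Since $S+\B+\Tmax/\T\le3S\Tmax$, our $\Gamma$ is at most three times the latter.

\paragraph{Technical Highlights}
The proof shows that, up to constants and logarithms, the regret over $M$ steps is at most
\[
\underbrace{\lambda\B K}_{\text{variance}}
+\underbrace{\eta\T K-\eta M}_{\text{penalty}}
+\underbrace{W\Delta}_{\text{drift}}
+\underbrace{\frac{SA}\lambda\Big(\B+\frac{M+\T K}W\Big)}_{\text{relearning}} .
\]
The penalty raises the comparator's value by $O(\eta\T)$ per episode and gives back $\eta$ at each step of the learner.
Our choice of $W$ makes the net coefficient of $M$ negative.
One inequality therefore bounds both the regret and the number of steps.
Chen and Luo avoid the shift $x$ in their optimal algorithm because it can undo the penalty.
Here that does no harm: the shift never exceeds $d_t$, and Lemma~\ref{lem:clock}(a) bounds the sum of the $d_t$.

\section{Conclusion}

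When the variation budgets are known, scheduled restarts are enough for minimax dynamic regret in SSP, provided that the schedule counts steps and the planner is charged for them.
The budgets enter only through the choice of $\lambda$ and $\eta$.
Our argument does not settle whether the same rate is attainable when they are unknown.

\begin{thebibliography}{99}\small

\bibitem[Azar et~al.(2017)]{azar2017}
M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.

\bibitem[Bertsekas and Yu(2013)]{bertsekas2013}
D.~P. Bertsekas and H.~Yu. Stochastic shortest path problems under weak conditions. LIDS report, MIT, 2013.

\bibitem[Besbes et~al.(2014)]{besbes2014}
O.~Besbes, Y.~Gur, and A.~Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. \emph{NeurIPS}, 2014.

\bibitem[Beygelzimer et~al.(2011)]{beygelzimer2011}
A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~E. Schapire. Contextual bandit algorithms with supervised learning guarantees. \emph{AISTATS}, 2011.

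\bibitem[Chen and Luo(2022)]{chen2022}
L.~Chen and H.~Luo. Near-optimal goal-oriented reinforcement learning in non-stationary environments. \emph{NeurIPS}, 2022. Numbering follows arXiv:2205.13044.

\bibitem[Chen et~al.(2021)]{chen2021}
L.~Chen, M.~Jafarnia-Jahromi, R.~Jain, and H.~Luo. Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path. \emph{NeurIPS}, 2021.

\bibitem[Cheung et~al.(2020)]{cheung2020}
W.~C. Cheung, D.~Simchi-Levi, and R.~Zhu. Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism. \emph{ICML}, 2020.

\bibitem[Cohen et~al.(2021)]{cohen2021}
A.~Cohen, Y.~Efroni, Y.~Mansour, and A.~Rosenberg. Minimax regret for stochastic shortest path. \emph{NeurIPS}, 2021.

\bibitem[Gerogiannis et~al.(2026)]{gerogiannis2026}
A.~Gerogiannis, Y.-H. Huang, and V.~V. Veeravalli. DARLING: Detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684, 2026.

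\bibitem[Jaksch et~al.(2010)]{jaksch2010}
T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 11, 2010.

\bibitem[Lee and Oh(2025)]{lee2025}
H.~Lee and M.-h. Oh. Minimax optimal reinforcement learning with quasi-optimism. \emph{ICLR}, 2025. arXiv:2503.00810.

\bibitem[Mao et~al.(2021)]{mao2021}
W.~Mao, K.~Zhang, R.~Zhu, D.~Simchi-Levi, and T.~Ba\c{s}ar. Near-optimal model-free reinforcement learning in non-stationary episodic MDPs. \emph{ICML}, 2021.

\bibitem[Ortner et~al.(2019)]{ortner2019}
R.~Ortner, P.~Gajane, and P.~Auer. Variational regret bounds for reinforcement learning. \emph{UAI}, 2019.

\bibitem[Rosenberg et~al.(2020)]{rosenberg2020}
A.~Rosenberg, A.~Cohen, Y.~Mansour, and H.~Kaplan. Near-optimal regret bounds for stochastic shortest path. \emph{ICML}, 2020.

\bibitem[Tarbouriech et~al.(2020)]{tarbouriech2020}
J.~Tarbouriech, E.~Garcelon, M.~Valko, M.~Pirotta, and A.~Lazaric. No-regret exploration in goal-oriented reinforcement learning. \emph{ICML}, 2020.

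\bibitem[Tarbouriech et~al.(2021)]{tarbouriech2021}
J.~Tarbouriech, R.~Zhou, S.~S. Du, M.~Pirotta, M.~Valko, and A.~Lazaric. Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. \emph{NeurIPS}, 2021.

\bibitem[Wei and Luo(2021)]{wei2021}
C.-Y. Wei and H.~Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. \emph{COLT}, 2021.

\bibitem[Xu et~al.(2026)]{xu2026}
Y.~Xu, X.~Wei, and C.~Chen. OPSRL-SSP: Optimistic posterior sampling for stochastic shortest path with minimax-optimal regret. arXiv:2611.11337, 2026.

\bibitem[Zhang et~al.(2021)]{zhang2021}
Z.~Zhang, X.~Ji, and S.~S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. \emph{COLT}, 2021.

\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:pre}

\paragraph{Extra Notations}
We assume \eqref{eq:range} throughout.
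It gives $\lambda\le1/30$, $\lambda S\le1/25$, $\lambda B\le1$, $\eta\le1$ and $N\ge150$.
Let $V_t$ and $x_t$ be the values of $V$ and $x$ when $a_t$ is chosen.
The estimates are constant in an epoch, so $(V_t,x_t)$ is the output of the inner loop run with the estimates of step $t$.
In particular, $V_t$ lies in the set $\calV$ of functions $\calS_+\to\calG\cap[0,B]$ that vanish at $g$, and $|\calV|\le(B/\eta+1)^S$.

We will compare $V_t$ with the functions
\[
F_{k,y}=\phi\big(\min\{B,\optV_k+yT^\star_k\}\big)\quad(y\in\calG),
\qquad\text{where }\ \phi(u)=(1+5\lambda)u-\frac{2\lambda}Bu^2 .
\]
For $u\in[0,B]$ we have
\begin{equation}\label{eq:phi}
u\le\phi(u)\le(1+5\lambda)u,\qquad 1+\lambda\le\phi'(u)\le1+5\lambda\le\tfrac76 .
\end{equation}
Let $\calF_k=\{\optV_k\}\cup\{F_{k,y}:y\in\calG\}$.
Since $T^\star_k\ge1$ on $\calS$, all $y\ge B$ give the same function, so $|\calF_k|\le B/\eta+3$.
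The sets $\calV$ and $\calF_k$ are not random.

Once a step $t$ and a pair $(s,a)$ are fixed, we abbreviate
\[
k=k(t),\quad c=c_k(s,a),\quad P=P_{k,s,a},\quad \hatc=\hatc_t(s,a),\quad \hatP=\hatP_{t,s,a},\quad b=b_t(s,a),
\]
and we write $\sigma^2(f)=P\big[(f-f(s))^2\big]$ for the mean squared increment of $f$.

\begin{lemma}\label{lem:conc}
There is an event $\calE$ of probability at least $1-\delta/2$ on which, for every step $t\le N^5$ and every pair $(s,a)$,
\begin{align}
\big|\hatc-c+(\hatP-P)f\big|&\le\lambda c+\tfrac\lambda B\sigma^2(f)+b+d_t&&\text{for all }f\in\calF_k,\label{eq:conc1}\\
\big|(\hatP-P)f\big|&\le\tfrac{\lambda S}B\sigma^2(f)+b+d_t&&\text{for all }f\in\calV-\optV_k.\label{eq:conc2}
\end{align}
\end{lemma}

\begin{proof}
Fix an integer $i\le N^5$, a pair $(s,a)$, a sign, and a function $f$ in $\bigcup_k\calF_k$ or in $\bigcup_k(\calV-\optV_k)$.
Put $r=1$ in the first case and $r=S$ in the second.
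The function $h=\pm\frac{r\lambda}B(f-f(s))$ satisfies $|h|\le2r\lambda\le1$, and hence $|h+h^2|\le4r\lambda$.
Apply Lemma~\ref{lem:exp} with $z=r\iota$ to
\[
X_j=h(s'_j)\,\Ind\{j\ge i,\ (s_j,a_j)=(s,a)\}.
\]
Suppose that its conclusion holds, that the transition window of $t$ begins at $i$, and that $(s,a)$ was visited in this window before $t$.
End the sum at the $n$-th such visit, where $n=n_t(s,a)$.
The transition law at each of these visits is within $\Delta_{P,t}$ of $P$ in the norm $\|\cdot\|_1$, so
\[
n\hatP h\le n\big(P(h+h^2)+4r\lambda\Delta_{P,t}\big)+r\iota .
\]
Dividing by $nr\lambda/B$ and using both signs gives
\[
|(\hatP-P)f|\le\frac{r\lambda}B\sigma^2(f)+4B\Delta_{P,t}+\frac{B\iota}{\lambda n_t(s,a)} .
\]
For costs, take $X_j=\pm\lambda\ell_j\Ind\{j\ge i,\ (s_j,a_j)=(s,a)\}$ and $z=\iota$.
Since $\ell_j^2\le\ell_j$, each earlier visit in the cost window of $t$ has $\E_j[X_j+X_j^2]\le(\pm\lambda+\lambda^2)c+2\lambda\Delta_{c,t}$.
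The same argument gives
\[
|\hatc-c|\le\lambda c+2\Delta_{c,t}+\frac\iota{\lambda m_t(s,a)} .
\]
Both bounds also hold if there was no visit, because $\iota/\lambda\ge2$.
Together they imply \eqref{eq:conc1} and \eqref{eq:conc2}.
As $e^{-\iota}=N^{-6}$ and $B/\eta\ge5$, the total failure probability is at most
\[
2N^5SA\Big[\frac{1+K(B/\eta+3)}{N^6}+K\Big(\frac{B/\eta+1}{N^6}\Big)^S\Big]\le\frac{6SAKB}{\eta N}\le6\lambda\delta\le\frac\delta2 .\qedhere
\]
\end{proof}

\section{Omitted Details in Section~\ref{sec:clock}}\label{app:clock}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
(a) With $\tau_0=0$, the left side equals $\sum_{t\le M}(\tau_t-\tau_{t-1})d_t$.
Let $\{i,\ldots,j\}$ be a cost window, cut off at $M$.
Since $\Delta_{c,i}=0$,
\[
\sum_{t=i}^j(\tau_t-\tau_{t-1})\Delta_{c,t}\le(\tau_j-\tau_i)\Delta_{c,j}\le W\Delta_{c,j}.
\]
For different windows, the sums $\Delta_{c,j}$ involve disjoint sets of terms of $\Delta_c$.
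The total over all cost windows is thus at most $W\Delta_c$.
Likewise $\sum_{t\le M}(\tau_t-\tau_{t-1})\Delta_{P,t}\le\B W\Delta_P$.
Finally, $2W\Delta_c+4B\B W\Delta_P\le20W\Delta$.

(b) There are at most $1+\tau_M/W\le L$ cost windows and at most $1+\tau_M/(\B W)=L/\B$ transition windows.
Fix a cost window and a pair.
The first visit contributes $1$ to $\sum_t1/m_t(s_t,a_t)$, and each value $2^j\le M$ is the denominator for at most $2^j$ later visits.
The pair therefore contributes at most $2+\log_2M=\log_2(4M)$.
The same holds for $n_t$ in a transition window, and $L+BL/\B=6L$.

(c) An epoch begins only at the start of a window or just after a count reaches a power of two.
Each of the at most $2L$ windows accounts for at most $1+SA(1+\log_2M)\le SA\log_2(4M)$ such steps.
\end{proof}

\section{Omitted Details in Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Theorem~\ref{thm:general}}

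We need two lemmas.
The first says that the shift is at most the drift and that $V_t$ is nearly optimistic.

\begin{lemma}\label{lem:opt}
On $\calE$, every step $t\le N^5$ satisfies
\[
x_t\le d_t\qquad\text{and}\qquad V_t(\sinit)\le\optV_{k(t)}(\sinit)+\lambda B+2(d_t+3\eta)\T .
\]
\end{lemma}

\begin{proof}
Let $x,y\in\calG$ satisfy $x+y\ge d_t+2\eta$.
Write $U=\min\{B,\optV_k+yT^\star_k\}$ and $F=F_{k,y}=\phi(U)$.
We claim that
\begin{equation}\label{eq:barrier}
V\le F\quad\Longrightarrow\quad\min\{B,\calT_{t,x}V\}\le F .
\end{equation}
Fix $s\in\calS$.
If $U(s)=B$, then $F(s)\ge B$ and there is nothing to prove.
Otherwise take $a=\pi^\star_k(s)$.
The Bellman equations give $PU\le P(\optV_k+yT^\star_k)=U(s)-c-y$.
By \eqref{eq:phi}, $\sigma^2(F)\le2\sigma^2(U)$.
Expanding the quadratic $\phi$ around $U(s)$, we get
\[
PF-F(s)=\phi'(U(s))\big(PU-U(s)\big)-\tfrac{2\lambda}B\sigma^2(U)\le-(1+\lambda)c-y-\tfrac\lambda B\sigma^2(F).
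\]
Combining this with $V\le F$ and \eqref{eq:conc1},
\[
Q^V_{t,x}(s,a)\le Q^F_{t,x}(s,a)\le(1+\lambda)c+PF+\tfrac\lambda B\sigma^2(F)+d_t+2\eta-x\le F(s).
\]
Since $F(s)\ge0$, this proves \eqref{eq:barrier}.

Now let $\bar x=\eta\lfloor d_t/\eta\rfloor$, so that $\bar x+3\eta\ge d_t+2\eta$.
First take $(x,y)=(\bar x,3\eta)$.
Since $\eta\Tmax\le\B$, we have $F\le\frac76\cdot4\B<B$.
By \eqref{eq:barrier} and induction, all iterates of $\calT_{t,\bar x}$ from $0$ are at most $F$.
The inner loop therefore never moves past $\bar x$, and $x_t\le\bar x\le d_t$.

Next take $(x,y)=(x_t,\bar x+3\eta)$.
The iterates of $\calT_{t,x_t}$ that lead from $0$ to $V_t$ are all at most $B$.
So \eqref{eq:barrier} and induction give $V_t\le F\le(1+5\lambda)(\optV_k+yT^\star_k)$.
Evaluating at $\sinit$ proves the second statement.
\end{proof}

The second lemma is the one-step inequality.
With $k=k(t)$, define
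\begin{gather*}
D_t=V_t-\optV_k,\qquad
\Phi_t=\Big(\optV_k-\frac{4\lambda}B(\optV_k)^2\Big)+\Big(2D_t-\frac{4\lambda S}BD_t^2\Big),\\
Z_t=(1-6\lambda)\ell_t+\Phi_t(s'_t)-\Phi_t(s_t).
\end{gather*}
The first bracket in $\Phi_t$ has slope in $[0,1]$ as a function of $\optV_k\in[0,B]$.
The second has slope in $[1,3]$ as a function of $D_t\in[-B,B]$.
Hence $\Phi_t\ge-3B$ and $|Z_t|\le1+B+6B\le8B$ on every trajectory.

\begin{lemma}\label{lem:step}
Let $\theta=\lambda/(11B)$. On $\calE$, every step $t\le N^5$ satisfies
\[
\E_t\big[Z_t+\theta Z_t^2\big]\le9\big(b_t(s_t,a_t)+d_t\big)-\eta .
\]
\end{lemma}

\begin{proof}
Take $(s,a)=(s_t,a_t)$ and put
\[
u=\optV_k(s'_t)-\optV_k(s),\qquad w=D_t(s'_t)-D_t(s),\qquad q=\lambda\ell_t+\tfrac\lambda B(u^2+Sw^2).
\]
Since $V_t$ is a fixed point, $a$ is greedy, and rounding loses at most $\eta$, we have $V_t(s)\ge\hatc+\hatP V_t-b+\eta-x_t$.
Apply \eqref{eq:conc1} to $\optV_k$ and \eqref{eq:conc2} to $D_t$, and use $x_t\le d_t$ from Lemma~\ref{lem:opt}:
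\begin{align}
\E_t[\ell_t+u+w]=c+PV_t-V_t(s)
&\le c-\hatc+(P-\hatP)(\optV_k+D_t)+b+x_t-\eta\notag\\
&\le\E_t[q]+3(b+d_t)-\eta.\label{eq:residual}
\end{align}
Expanding the two squares in $\Phi_t$ gives the identity
\[
Z_t=(\ell_t+u+\alpha w)-2\lambda(\ell_t+\beta u)-4q,
\]
where $\alpha=2-\frac{8\lambda S}BD_t(s)\in[1,3]$ and $\beta=\frac4B\optV_k(s)\in[0,1]$ are determined by the history.
By \eqref{eq:bellman}, $\E_t[\ell_t+u]\ge0$.
It follows that $\E_t[\ell_t+u+\alpha w]\le\alpha\E_t[\ell_t+u+w]$ and, since $\ell_t\ge0$, that $\E_t[\ell_t+\beta u]\ge0$.
With \eqref{eq:residual}, this yields
\[
\E_t[Z_t]\le\alpha\big(\E_t[q]+3(b+d_t)-\eta\big)-4\E_t[q]\le9(b+d_t)-\eta-\E_t[q].
\]
The slope bounds give $|Z_t|\le\ell_t+|u|+3|w|$.
By Cauchy--Schwarz, $Z_t^2\le11(\ell_t^2+u^2+w^2)$.
Hence $\theta Z_t^2\le q$, and the lemma follows.
\end{proof}

It remains to sum over the steps.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
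Let $M$ be the minimum of $N^5$ and the total number of steps, which may a priori be infinite.
Apply Lemma~\ref{lem:exp} to $X_t=\theta Z_t\le1$ with $z=\iota$.
As $e^{-\iota}\le\delta/2$, its conclusion and $\calE$ hold together with probability at least $1-\delta$.
In that case Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:upper}
\sum_{t\le M}Z_t\le9\sum_{t\le M}\big(b_t(s_t,a_t)+d_t\big)-\eta M+\frac{11B\iota}\lambda .
\end{equation}

The left side telescopes.
Within an episode, $\Phi_t$ changes only when an epoch begins, and then by at most $3B$ at each state.
Also $\Phi_t(g)=0$ and $\Phi_M(s'_M)\ge-3B$.
If the first $M$ steps meet $J$ epochs, we obtain
\begin{equation}\label{eq:lower}
\sum_{t\le M}Z_t\ge(1-6\lambda)\sum_{t\le M}\ell_t-\sum_{k\le k(M)}\Phi_{t_k}(\sinit)-3BJ .
\end{equation}
Dropping the squares in $\Phi_{t_k}$ and using Lemma~\ref{lem:opt},
\begin{equation}\label{eq:start}
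\Phi_{t_k}(\sinit)\le\optV_k(\sinit)+10\lambda\B+12\eta\T+4\T d_{t_k}.
\end{equation}
Next use Lemma~\ref{lem:clock}(b,c), together with $\log_2(4M)\le2\iota$, $B\le1/\lambda$ and $B\le5L$.
By the choice of $W$,
\begin{equation}\label{eq:relearn}
9\sum_{t\le M}b_t(s_t,a_t)+3BJ+\frac{11B\iota}\lambda
\le(108+12+55)\frac{SAL\iota^2}\lambda=\frac{\eta WL}2\le\frac\eta2\big(\B W+M+\T K\big).
\end{equation}
Combine \eqref{eq:upper}--\eqref{eq:relearn} and bound the drift terms by Lemma~\ref{lem:clock}(a):
\begin{equation}\label{eq:final}
(1-6\lambda)\sum_{t\le M}\ell_t+\frac\eta2M\le\sum_{k=1}^K\optV_k(\sinit)+10\lambda\B K+13\eta\T K+W(180\Delta+\eta\B).
\end{equation}

Since $\Delta\le3\B^2K$, the right side is at most $2\B K+13\eta\T K+541\B^2KW$.
By \eqref{eq:param} and $N\ge150$, this implies $M\le N+505N^2\iota^2<N^5$.
So $M$ is the total number of steps, and all $K$ episodes end.
Subtracting $(1-6\lambda)\sum_k\optV_k(\sinit)$ from both sides of \eqref{eq:final} now gives
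\[
(1-6\lambda)R_K\le16\lambda\B K+13\eta\T K+W(180\Delta+\eta\B).
\]
The theorem follows because $1-6\lambda\ge4/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The chosen parameters satisfy \eqref{eq:range}.
Since $\epsilon\ge\B/\sqrt K$, we have $\iota=O(\ln(2SAK\Tmax/\delta))$.
Also $\lambda\B\le\epsilon$ and $\eta\T\le\epsilon$, so the first two terms in Theorem~\ref{thm:general} are $O(\epsilon K)$.
The third is $O(\iota^2)$ times
\[
\frac{SA}\lambda\Big(\B+\frac\Delta\eta\Big)
\le25SA\Big(\frac{\B}\epsilon+S+\B\Big)\Big(\B+\frac{\T\Delta}\epsilon+\frac{\Tmax\Delta}{\B}\Big).
\]
The definition of $\epsilon$ gives
\[
\frac{SA\B^2}\epsilon\le\epsilon K,\qquad \frac{SA\B\T\Delta}{\epsilon^2}\le\epsilon K,\qquad \frac{\T\Delta}\epsilon\le\Lambda .
\]
Expanding the product therefore bounds it by $50\epsilon K+25\Gamma$.
Hence $R_K=O(\iota^2(\epsilon K+\Gamma))$, which is the stated bound.
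\end{proof}

\section{Auxiliary Lemma}

The following is a standard Freedman-type inequality (cf.\ \citealp{beygelzimer2011}).
When we apply it, all variables are taken to be zero after the interaction ends.

\begin{lemma}\label{lem:exp}
Let $X_1,X_2,\ldots$ take values in $[-1,1]$, with $X_j$ determined by the history through the end of step $j$.
For any $z>0$, with probability at least $1-e^{-z}$,
\[
\sum_{j\le n}X_j\le\sum_{j\le n}\E_j\big[X_j+X_j^2\big]+z\qquad\text{for all }n\ge1 .
\]
\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E_j[e^{X_j}]\le\exp(\E_j[X_j+X_j^2])$.
Thus $\exp\sum_{j\le n}(X_j-\E_j[X_j+X_j^2])$ is a nonnegative supermartingale starting at $1$.
By Ville's inequality, such a process ever reaches $e^z$ with probability at most $e^{-z}$.
\end{proof}

\end{document}
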